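\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{define}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\sumC}{\mathcal{C}}
\newcommand{\maxL}{\mathcal{L}}
\newcommand{\FI}{\mathcal{F}^I_q}
\newcommand{\FO}{\mathcal{F}^O_q}
\newcommand{\PO}{\mathcal{P}^O_q}

\begin{document}

\title{A Short Proof of Response Time Bounds for Parallel
Real-Time Tasks with Spin Locks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Jiang, Guan, Du, Liu and Yi bounded the response time of DAG tasks
that run under federated scheduling and share non-nested,
non-preemptive spin locks, for unordered, FIFO-ordered and
priority-ordered requests. Their proof divides blocking time into six
classes, estimates idle time, and imports an earlier blocking bound.
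In this paper, we derive all three bounds from one charging rule and
two short lemmas, with none of these steps. The rule deals one token
per processor to the running vertices and lets a spinning vertex
forward its tokens to the lock holder. The FIFO and priority bounds
are recovered exactly, and the unordered bound is slightly improved.
As in the original analysis, the numbers of contending jobs are
parameters of the bounds. We also verify that their usual values are
safe when every task's bound is within its deadline.
\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

A real-time system has to be shown to meet its deadlines before it is
deployed. When tasks share data or devices, this requires a bound on
the delay caused by locks. Since the guarantee is only as reliable as
the proof of that bound, a proof that is easy to check has value of
its own.

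On multi-cores, a parallel task is commonly modeled as a directed
acyclic graph (DAG), and \emph{federated} scheduling \cite{li} gives
it $m_i$ processors of its own. Without locks, Graham's argument
\cite{graham} bounds its response time by
$(\sumC_i+(m_i-1)\maxL_i)/m_i$, where $\sumC_i$ is the total work and
$\maxL_i$ is the length of a longest path. Dinh et al.\ \cite{dinh}
accounted for spin locks by enlarging $\sumC_i$ and $\maxL_i$ one at
a time. Jiang et al.\ \cite{jiang} treated the two effects together
and obtained three theorems, for unordered, FIFO-ordered and
priority-ordered non-nested locks.

The contribution of this paper is a simpler proof of these three
theorems, in the same model and from the same parameters. The proof in
\cite{jiang} classifies time according to who is \emph{waiting}. We
charge all time to code that is \emph{executing}. At every instant we
place exactly $m_i$ tokens on such code, and it only remains to ask
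how many tokens a piece of code can carry. The serving order enters in
the last step, through the delay of a single request.

The whole proof is in Sections \ref{s:prep} and \ref{s:blocking}. It
also replaces a task's own request count $N_{i,q}$ by $N_{i,q}-1$ in
the unordered bound. Section \ref{s:sched} verifies the job counts
that \cite{jiang} takes from the literature, so the resulting
schedulability tests rely on no outside result.

\section{Preliminary}

\subsection{Task Model}

There are finitely many tasks. From time $0$ on, task $\tau_i$
releases jobs at least $T_i$ apart, with relative deadline
$0<D_i\le T_i$. A job is a DAG with one head and one tail vertex,
possibly dummies. The worst-case execution times of its vertices sum
to $\sumC_i$, and to at most $\maxL_i$ along any path. An unfinished
vertex of a released job is \emph{eligible} once its predecessors have
finished. A job finishes as soon as it has no execution left.

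\subsection{Resource and Lock Model}

Each resource $\ell_q$ is guarded by a spin lock, and $\Theta_i$ is
the set of resources used by $\tau_i$. For $\ell_q\in\Theta_i$, a job
of $\tau_i$ issues at most $N_{i,q}\ge1$ requests. Each leads to a
\emph{critical section} of positive length at most $L_{i,q}$, which
lies inside one vertex. For other resources $N_{i,q}=L_{i,q}=0$.
Critical sections are not nested. A vertex \emph{spins} while its
request waits, and a lock is never free while a request waits for it.
Neither a spinning vertex nor a lock holder can be preempted. A
critical section counts as execution, and spinning does not.

Waiting requests are served arbitrarily (\emph{unordered}), by issue
time (\emph{FIFO-order}), or by distinct priorities given to the tasks
(\emph{priority-order}).

\subsection{Scheduling Model}

Task $\tau_i$ owns $m_i\ge1$ processors. A vertex is \emph{running} if
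it is executing or spinning on one of them. The scheduler is
work-conserving: if an eligible vertex is not running, then $m_i$
other vertices of the task are. The worst-case response time $R_i$ is
the supremum of $f-r$ over the jobs of $\tau_i$, where $r$ and $f$ are
a job's release and finish times. A job or vertex that never finishes
has finish time $\infty$.

\subsection{Remark}\label{ss:remark}

We analyze one job $J$ of $\tau_i$ over a finite \emph{window} $[r,t)$
with $r<t\le f$, and write $R=t-r$. The case of interest is $t=f$;
shorter windows are used in Section \ref{s:sched}. The bounds involve
job counts $\eta^q_{i,j}$ and $\delta^q_{i,j}$ and rest on the
following premises, which are also those of \cite{jiang}.
\begin{itemize}
\item[(A1)] Earlier jobs of $\tau_i$ have finished by time $r$.
\item[(A2)] For $\ell_q\in\Theta_i$ and $j\ne i$, at most
$\eta^q_{i,j}$ jobs of $\tau_j$ hold $\ell_q$ during the window.
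\item[(A3)] (Priority-order only.) At most $\delta^q_{i,j}$ jobs of a
higher-priority task $\tau_j$ hold $\ell_q$ while any one request of
$J$ waits for $\ell_q$ in the window.
\end{itemize}
If the premises hold for all windows of all jobs of $\tau_i$, each
bound on $R$ below is a bound on $R_i$. For tasks that share $\ell_q$,
the values used in \cite{jiang} are
\begin{equation}\label{e:counts}
\eta^q_{i,j}=\Big\lceil\frac{D_i+D_j}{T_j}\Big\rceil,\qquad
\delta^q_{i,j}=\Big\lceil\frac{d_{i,q}+D_j}{T_j}\Big\rceil,
\end{equation}
where $d_{i,q}$ bounds the waiting time of one request, the
\emph{delay-per-request} of \cite{dinh}. These values presuppose that
deadlines are met. Section \ref{s:sched} shows that this causes no
circularity.

\section{Discussion of Existing Techniques}

The proof in \cite{jiang} goes through ten lemmas. It splits the
processor time $m_iR$ into working, idle and blocking time. Blocking
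time is split further into key path, delay and parallel blocking, each
with an intra-task and an inter-task part. Three pieces of work
follow.

First, idle time is estimated, and three of the six classes are
subtracted from the estimate, so that parallel blocking cancels and
one coefficient drops from $m_i$ to $m_i-1$ (Lemma 3 there). We never
charge an idle processor or parallel blocking, so nothing has to be
cancelled.

Second, lock holding time is partitioned, once for the task itself and
once for the others, to avoid counting it as both key path and delay
blocking (Lemmas 4 and 5 there). We only need the fact that there are
$m_i$ tokens.

Third, a resource that the key path does not use is handled by a
formula imported from \cite{dinh} (Lemma 6 there). We obtain that term
by counting requests backwards, for every serving order at once.

We keep the key path of \cite{jiang}, which goes back to
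\cite{graham}, and the standard facts about what can precede one
request in a lock queue \cite{dinh,wieder}.

\section{Preparation}\label{s:prep}

In this section we assume (A1) and (A2), and the serving order is
arbitrary.

\begin{define}[Key Path \cite{jiang}]
Start at the tail of $J$ and repeatedly move to a predecessor that
finishes last, until the head is reached. The vertices visited form
the \emph{key path} and are called \emph{key vertices}.
\end{define}

At any instant of the window, the first unfinished key vertex is
eligible, because it is the head or its last-finishing predecessor has
finished. No other key vertex is eligible. Hence either exactly one
key vertex is running or, by work conservation and (A1), $m_i$ non-key
vertices of $J$ are running.

\begin{define}[Tokens]
At each instant of the window, place $m_i$ tokens in two steps.
\begin{itemize}
\item \textbf{Deal.} If a key vertex is running, give it all the
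tokens. Otherwise, give one to each running vertex of $J$.
\item \textbf{Forward.} Each spinning vertex passes its tokens to the
holder of the lock it is waiting for.
\end{itemize}
The \emph{cost} of a piece of code is the integral, over its execution
in the window, of the number of tokens it carries after forwarding.
\end{define}

Lock holders are executing, since they are not preempted and locks are
not nested. So every token ends on executing code, which belongs to
$J$ or is a critical section of another task on a resource in
$\Theta_i$. Let $K_J$ be the cost of the code of $J$, and $K_{j,q}$
the cost of the critical sections of $\tau_j$ on $\ell_q$. Then
\begin{equation}\label{e:total}
m_iR=K_J+\sum_{\ell_q\in\Theta_i}\sum_{j\ne i}K_{j,q}.
\end{equation}

Table \ref{t:example} shows an example with $m_i=3$. Between a dummy
head and tail, $J$ has four parallel vertices. Each of $v_1,v_2,v_4$
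is a unit critical section on the same resource, and $v_3$ executes
for two units without a lock. A vertex $u$ of another task holds the
resource during $[0,1)$. The key path passes through $v_4$, and the
costs sum to $12=m_iR$.

\begin{table}[htb]
\caption{An example of token placement.}\label{t:example}
\centering
\begin{tabular}{c|c|c|c}
\hline
Time & Executing & Spinning & Tokens\\
\hline
$[0,1)$ & $u,v_3$ & $v_1,v_2$ & $2$ on $u$, $1$ on $v_3$\\
$[1,2)$ & $v_1,v_3$ & $v_2$ & $2$ on $v_1$, $1$ on $v_3$\\
$[2,3)$ & $v_2$ & $v_4$ & $3$ on $v_2$\\
$[3,4)$ & $v_4$ & none & $3$ on $v_4$\\
\hline
\end{tabular}
\end{table}

We now bound the two terms of (\ref{e:total}). Let
$x_q\in\{0,\dots,N_{i,q}\}$ be the number of requests for $\ell_q$
that key vertices issue in the window. With
$\alpha=\min\{N_{i,q},m_i\}$, put
\begin{align*}
\Delta_q&=\sum_{k=1}^{\alpha}(m_i-k)
 =\alpha\Big(m_i-\frac{\alpha+1}{2}\Big),\\
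\FI(x)&=\big((N_{i,q}-x)(m_i-1)-\max\{1-x,0\}\Delta_q\big)L_{i,q}.
\end{align*}

\begin{lemma}\label{l:own}
$K_J\le\sumC_i+(m_i-1)\maxL_i+\sum_{\ell_q\in\Theta_i}\FI(x_q)$.
\end{lemma}

\begin{proof}
Allow each executing vertex of $J$ one token, and $m_i-1$ more if it
is a key vertex. These allowances integrate to at most
$\sumC_i+(m_i-1)\maxL_i$. Only a non-key vertex in a critical section
can exceed its allowance, and it does so by at most $m_i-1$ tokens.
There are at most $N_{i,q}-x_q$ such sections on $\ell_q$, each of
length at most $L_{i,q}$. If $x_q\ge1$, this bounds their excess cost
by $\FI(x_q)$.

If $x_q=0$, list the requests for $\ell_q$ that $J$ issues in the
window in order of service, with unserved ones at the end. While the
$k$-th from the end holds the lock, at most $k-1$ of them are waiting.
None comes from a key vertex, so each forwards at most one token. The
excess cost on $\ell_q$ is therefore at most
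\[
\sum_{k=1}^{N_{i,q}}\min\{k-1,m_i-1\}L_{i,q}
=\big(N_{i,q}(m_i-1)-\Delta_q\big)L_{i,q},
\]
which is $\FI(0)$.
\end{proof}

\begin{lemma}\label{l:other}
Let $\ell_q\in\Theta_i$ and $w_q(x)=N_{i,q}+(m_i-1)x$.
\begin{itemize}
\item[(a)] For $j\ne i$, $K_{j,q}\le m_i\eta^q_{i,j}N_{j,q}L_{j,q}$.
\item[(b)] Let $S$ be a set of tasks other than $\tau_i$. If, in the
window, each request of $J$ for $\ell_q$ waits at most $b$ time units
for holders in $S$, then $\sum_{\tau_j\in S}K_{j,q}\le w_q(x_q)\,b$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By (A2), $\tau_j$ holds $\ell_q$ for at most
$\eta^q_{i,j}N_{j,q}L_{j,q}$ time units, and there are only $m_i$
tokens.

(b) Tokens reach these holders only through waiting requests. The
$x_q$ requests of key vertices forward $m_i$ tokens each. The others,
at most $N_{i,q}-x_q$ in number, forward at most one each. Every
request forwards to $S$ for at most $b$ time units, and
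$m_ix_q+N_{i,q}-x_q=w_q(x_q)$.
\end{proof}

\section{Blocking Analysis}\label{s:blocking}

By (\ref{e:total}) and Lemma \ref{l:own},
\begin{equation}\label{e:main}
m_iR\le\sumC_i+(m_i-1)\maxL_i
+\!\sum_{\ell_q\in\Theta_i}\!\Big(\FI(x_q)+\sum_{j\ne i}K_{j,q}\Big).
\end{equation}
Each theorem follows by inserting Lemma \ref{l:other} into
(\ref{e:main}). The theorems are numbered as in \cite{jiang}, and
$\max_x$ ranges over the integers $0\le x\le N_{i,q}$.

\subsection{Unordered}

\begin{theorem}\label{t:u}
Under (A1) and (A2), in any serving order,
\begin{align*}
R\le{}&\frac{\sumC_i+(m_i-1)\big(\maxL_i+
\sum_{\ell_q\in\Theta_i}(N_{i,q}-1)L_{i,q}\big)}{m_i}\\
&+\sum_{j\ne i}\sum_{\ell_q\in\Theta_i}\eta^q_{i,j}N_{j,q}L_{j,q}.
\end{align*}
\end{theorem}

\begin{proof}
Since $\Delta_q\ge m_i-1$, we have
$\FI(x_q)\le(m_i-1)(N_{i,q}-1)L_{i,q}$ whether or not $x_q=0$. Insert
this and Lemma \ref{l:other}(a) into (\ref{e:main}).
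\end{proof}

Theorem 1 of \cite{jiang} has $N_{i,q}$ in place of $N_{i,q}-1$, and
so follows. Our form is attained by a task that runs alone and
consists of $N$ parallel critical sections of length $L$ on one
resource: both sides equal $NL$.

\subsection{FIFO-Order}

\begin{theorem}\label{t:f}
Under (A1) and (A2), in FIFO-order,
\[
R\le\frac{\sumC_i+(m_i-1)\maxL_i+
\sum\limits_{\ell_q\in\Theta_i}\max\limits_x\{\FI(x)+\FO(x)\}}{m_i},
\]
where
\[
\FO(x)=\sum_{j\ne i}
\min\{m_i\eta^q_{i,j}N_{j,q},\ w_q(x)m_j\}L_{j,q}.
\]
\end{theorem}

\begin{proof}
A request waits only for those that are ahead of it when it is issued,
including the holder. The ones from $\tau_j$ occupy distinct
processors of $\tau_j$, so Lemma \ref{l:other}(b) applies with
$S=\{\tau_j\}$ and $b=m_jL_{j,q}$. Together with Lemma
\ref{l:other}(a), this gives $\sum_{j\ne i}K_{j,q}\le\FO(x_q)$. Insert
this into (\ref{e:main}) and maximize over each $x_q$.
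\end{proof}

\subsection{Priority-Order}

Let $\tau_i^H$ and $\tau_i^L$ be the sets of tasks whose priorities
are above and below that of $\tau_i$. Let $\beta_{i,q}$ be the largest
$L_{j,q}$ with $\tau_j\in\tau_i^L$, or $0$ if $\tau_i^L$ is empty.

\begin{theorem}\label{t:p}
Under (A1)--(A3), in priority-order,
\[
R\le\frac{\sumC_i+(m_i-1)\maxL_i+
\sum\limits_{\ell_q\in\Theta_i}\max\limits_x\{\FI(x)+\PO(x)\}}{m_i},
\]
where
\begin{align*}
\PO(x)={}&w_q(x)\beta_{i,q}\\
&+\sum_{\tau_j\in\tau_i^H}
\min\{m_i\eta^q_{i,j},\ w_q(x)\delta^q_{i,j}\}N_{j,q}L_{j,q}.
\end{align*}
\end{theorem}

\begin{proof}
A request waits for a lower-priority holder only if that holder has
the lock when the request is issued. So Lemma \ref{l:other}(b) applies
with $S=\tau_i^L$ and $b=\beta_{i,q}$. For $\tau_j\in\tau_i^H$, it
applies by (A3) with $S=\{\tau_j\}$ and
$b=\delta^q_{i,j}N_{j,q}L_{j,q}$. Together with Lemma
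\ref{l:other}(a), this gives $\sum_{j\ne i}K_{j,q}\le\PO(x_q)$. Insert
this into (\ref{e:main}) and maximize over each $x_q$.
\end{proof}

Up to notation, Theorems \ref{t:f} and \ref{t:p} are Theorems 2 and 3
of \cite{jiang}. This completes the proof of the three bounds.

\section{Schedulability}\label{s:sched}

This section is not needed for the theorems above. It justifies the
values (\ref{e:counts}), which \cite{jiang} quotes without proof, by
standard arguments \cite{brandenburg,dinh}.

In priority-order, any valid delay-per-request may be used. To have an
explicit one, take a number $d_{i,q}\ge0$, if there is one, with
\begin{equation}\label{e:dpr}
d_{i,q}\ge\beta_{i,q}+eL_{i,q}+\!\sum_{\tau_j\in\tau_i^H}\!
\Big\lceil\frac{d_{i,q}+D_j}{T_j}\Big\rceil N_{j,q}L_{j,q}.
\end{equation}
Here $e$ bounds the number of requests of the same job for which one
request waits. We may always take $e=N_{i,q}-1$. If a task's requests
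are served among themselves in FIFO-order, those ahead occupy its
other processors, and we may take $e=\min\{N_{i,q},m_i\}-1$.

\begin{lemma}\label{l:counts}
Suppose that $t\le r+D_i$ and that every deadline earlier than $t$ is
met. Then (A1) and (A2) hold with the values (\ref{e:counts}). In
priority-order, so does (A3) if each $d_{i,q}$ bounds the time for
which a request of $J$ waits for $\ell_q$ in the window. Every
solution of (\ref{e:dpr}) is such a bound.
\end{lemma}

\begin{proof}
Earlier jobs of $\tau_i$ have deadlines at most $r$, which gives (A1).
Let $s\in[r,t)$ and $y\ge0$. A job of $\tau_j$ released by $s-D_j$ has
finished by $s$. Thus the jobs of $\tau_j$ that execute during
$[s,s+y]$ are released in $(s-D_j,s+y]$, an interval that contains at
most $\lceil(y+D_j)/T_j\rceil$ releases. Taking $s=r$ and $y=D_i$
gives (A2). Taking $s$ to be the issue time of a request and
$y=d_{i,q}$ gives (A3).

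Finally, let $d=d_{i,q}$ satisfy (\ref{e:dpr}), and suppose that a
request issued at $s$ waits longer than $d$ in the window. Choose
$\varepsilon>0$ so small that $[s,s+d+\varepsilon)$ lies within this
wait and no job is released in $(s+d,s+d+\varepsilon)$. Throughout
$[s,s+d+\varepsilon)$ the lock is held. The holders are at most one
lower-priority request, at most $e$ requests of $J$, and jobs of tasks
$\tau_j\in\tau_i^H$ released in $(s-D_j,s+d]$. Hence $d+\varepsilon$
is at most the right side of (\ref{e:dpr}), a contradiction.
\end{proof}

In particular, the three theorems hold with the values
(\ref{e:counts}) in every schedule that meets its deadlines. They also
certify that the deadlines are met.

\begin{corollary}
Evaluate the bound for the serving order in use with the values
(\ref{e:counts}), taking solutions of (\ref{e:dpr}) in priority-order.
If the result is at most $D_i$ for every task $\tau_i$, then no
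deadline is missed and each $R_i$ is at most its bound.
\end{corollary}

\begin{proof}
Suppose that the earliest missed deadline is $r+D_i$, of a job $J$. By
Lemma \ref{l:counts}, the theorem applies to the window $[r,r+D_i)$.
Since $J$ has execution left at its end, $J$ executes for less than
$\sumC_i$ in it. So the estimate of the allowances in Lemma
\ref{l:own} is strict, and hence so is the theorem. The bound then
exceeds $R=D_i$, a contradiction. As no deadline is missed, Lemma
\ref{l:counts} applies to every job with $t=f$.
\end{proof}

\section{Related Work}

The closest work is \cite{jiang}, to which the three bounds and the
joint maximization over $x_q$ are due. The term $\FI(0)$ and the
delay-per-request come from Dinh et al.\ \cite{dinh}. For sequential
tasks, the three serving orders were analyzed by Wieder and
Brandenburg \cite{wieder}.

Later work changes the setting or the bound. Yang et al.\ \cite{yang}
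study a suspension-based protocol. They split time by the state of one
path, which also avoids an estimate of idle time, and then bound four
classes of delay. Chen et al.\ \cite{chen} give a finer-grained
analysis of spin locks, and Jiang et al.\ \cite{unified} treat global
fixed-priority scheduling. We have not compared our argument with the
proofs in the last two papers. We know of no earlier simplification of
the proof in \cite{jiang}.

Both ingredients of our rule have precedents. Collecting one unit per
processor per step is the accounting of Blumofe and Leiserson
\cite{blumofe}, and Muller et al.\ \cite{muller} use tokens in this
way to bound response times. Attributing spinning to the lock holder
is the blame shifting that Tallent et al.\ \cite{tallent} use in
profiling. What we add is to deal the tokens according to the key path
and then forward them, so that a single quantity obeys both limits in
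Lemma \ref{l:other} and yields the intra-task term as well.

\section{Conclusions}

We have reproved the response time bounds of \cite{jiang} for
federated DAG tasks with non-nested spin locks, under the same
premises and with a small gain in the unordered case. Once all time is
charged to executing code, one lemma bounds the cost of the job's own
code and one bounds the cost of the code of other tasks. To treat a
further serving order in this model, it suffices to supply a
per-request bound $b$ for Lemma \ref{l:other}(b).

\end{document}
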